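\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FIR}{FIR}
\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sm}{softmax}

\title{The exact price of label-free sample selection\\ for multiclass logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

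\begin{document}
\maketitle

\begin{abstract}
We study how to choose, before any label is seen, which points of a pool to label for $c$-class logistic regression. Chen and Biros replace the Fisher information ratio, which governs the excess risk but depends on the unknown parameter, by the V-optimal design objective. We determine what this costs relative to an oracle that knows the parameter, when the logits at each point differ by at most $B$. For every $c$ and $B$ we find the exact worst-case factor, and we construct pools showing that no label-free rule has a smaller one, whatever estimator it uses. The factor equals $\cosh(B/2)\cosh^4(B/4)$ for two classes and has order $e^{3B/2}$ uniformly in $c$. On sub-Gaussian pools, V-optimal design can be beaten. There the best factor is $e^{4B/3}\min\{c,e^{B/2}\}^{1/3}$, to within a factor $\mathcal{O}(B^{1/3})$, and two convex programs suffice to attain it. Both upper bounds allow a ridge term and survive rounding by regret minimization, with a budget linear in the dimension and independent of $c$ and $B$.
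\end{abstract}

\section{Introduction}

When labels are expensive, a learner has to decide which points of an unlabeled pool are worth labeling. In logistic regression the answer depends on the parameter that the labels are meant to reveal. To leading order, the excess risk of maximum likelihood with $k$ labels is $\FIR/(2k)$. Here $\FIR$ is the Fisher information ratio between the pool and the selected points, evaluated at the true parameter; see \cite{ckns,firal} for finite-sample bounds. There are two ways to proceed:
\begin{itemize}
\item \textbf{Estimate the parameter first.} Chaudhuri et al.~\cite{ckns} showed that, for large $k$, one pilot round of labels is enough to attain the smallest possible $\FIR$.
\item \textbf{Use a surrogate that needs no labels.} For the one-shot setting, where no pilot round is available, Chen and Biros~\cite{cb} propose the V-optimal design objective. They minimize its convex relaxation and round the solution with the Regret-Min algorithm of Allen-Zhu et al.~\cite{design}.
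\end{itemize}
This paper determines how much the second approach loses, and how much of the loss a different one-shot rule could recover.

Let $x_1,\dots,x_n$ be a pool that spans $\RR^d$, with repetitions allowed. A parameter $\Theta\in\RR^{c\times d}$ gives $x_i$ the label distribution $p_i=\sm(\Theta x_i)$. A \emph{design} $\pi$ is a probability vector on $[n]$, and $\mu$ denotes the uniform design. Put
\begin{equation}\label{eq:fir}
J(p)=\diag(p)-pp^\top,\quad
H(\pi)=\sum_{i}\pi_i\,J(p_i)\otimes x_ix_i^\top,\quad
\FIR(\pi,\Theta)=\big\langle (H(\pi)+\lambda I)^{-1},H(\mu)\big\rangle .
\end{equation}
The ridge parameter $\lambda\ge0$ is fixed. For $\lambda=0$ the ratio does not depend on the parametrization, so it agrees with the one in \cite{firal,cb}, where a row of $\Theta$ is set to zero. The oracle value is $\FIR^*(\Theta)=\min_\pi\FIR(\pi,\Theta)$.

\begin{definition}[Price of a design]
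Fix $B>0$. A parameter $\Theta$ is \emph{admissible} if, for every $i$, any two entries of $\Theta x_i$ differ by at most $B$. The price of a design is
\[
\Price(\pi)=\sup_{\Theta\text{ admissible}}\frac{\FIR(\pi,\Theta)}{\FIR^*(\Theta)} .
\]
\end{definition}

For $\lambda=0$, the price is the factor by which the labeling budget must grow to match the oracle. Its reciprocal is a standardized maximin efficiency in the sense of Dette~\cite{dette}.

Proposition 2.2 of \cite{cb} compares $\FIR$ with the V-optimal objective through four spectral constants. Its upper and lower bounds differ by the factor $\rho_1^+\rho_2^+/(\rho_1^-\rho_2^-)$. For two classes, this argument bounds the price of V-optimal design by $\cosh^4(B/2)$, which has order $e^{2B}$. For $c\ge3$ the factor is $c^2$ even at $\Theta=0$. How far can this guarantee be improved? And is V-optimality the right surrogate?

The closest earlier answers that we know of come from robust design. Yang, Mandal and Majumdar~\cite{ymm} studied the $2^2$ factorial experiment with binary response and bounded Fisher weights. They showed that the uniform design minimizes the worst loss of D-efficiency, and they computed that loss. Wiens~\cite{wiens} showed that designs that are optimal for homoscedastic noise can be minimax over broad classes of noise covariances. That result concerns the absolute loss and not the ratio to an oracle. Neither work determines the price for general pools.

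\subsection{Our contributions}
\begin{itemize}
\item \textbf{A sharper comparison (Proposition~\ref{prop:sandwich}):} We bound $\FIR$ on both sides by weighted V-optimal objectives with explicit weights. The two bounds meet as $B\to0$, for every $c$.
\item \textbf{The exact price (Theorems~\ref{thm:upper} and~\ref{thm:lower}):} V-optimal design has price at most an explicit number $\Gamma_c(B)$ on every pool. No label-free rule has a smaller guarantee. We have $\Gamma_2(B)=\cosh(B/2)\cosh^4(B/4)$ and $\Gamma_c(B)\asymp e^{3B/2}$ uniformly in $c$.
\item \textbf{All estimators (Corollary~\ref{cor:risk}):} Our lower bounds hold for the asymptotic excess risk of an arbitrary estimator.
\item \textbf{Sub-Gaussian pools (Theorems~\ref{thm:sg-upper} and~\ref{thm:sg-lower}):} The analysis in \cite{cb} assumes sub-Gaussian data. If the sub-Gaussian norm and $c$ are bounded, the best exponent drops from $3/2$ to $4/3$. Algorithm~\ref{alg} attains it, while V-optimal design stays at $3/2$ already for two classes (Proposition~\ref{prop:example}).
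\end{itemize}
The upper bounds use two classical tools, the Gauss--Markov argument and the first-order condition for optimal designs~\cite{pukelsheim}. The formula for $\Gamma_2$ uses the Kantorovich inequality, familiar from the study of misallocated stratified samples~\cite{kish}. The lower bounds hide one informative point among many that look alike, a standard device in bandit lower bounds; see \cite{dong} for the logistic case. The difficulty here is to do this with linear logits, and at no cost in the constant.

\subsection{Notation}
We write $\langle A,F\rangle=\Tr(A^\top F)$, use $\preceq$ for the semidefinite order, and use $\asymp$ for equality up to absolute constant factors. For $A,F\succeq0$ we read $\langle A^{-1},F\rangle$ as $\lim_{t\downarrow0}\langle(A+tI)^{-1},F\rangle\in[0,\infty]$. Thus
\begin{equation}\label{eq:var}
\|x\|_{A^{-1}}^2:=\langle A^{-1},xx^\top\rangle=\sup_z\,\big(2z^\top x-z^\top Az\big).
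\end{equation}
Throughout, $K=e^B$ and $m=\min\{c,\sqrt K\}$. The set $\cP$ consists of the probability vectors $p\in\RR^c$ with $\max_yp_y\le K\min_yp_y$. So $\Theta$ is admissible exactly when every $p_i$ lies in $\cP$. Logarithms and square roots of vectors are taken entrywise.

\subsection{Organization of the paper}
Section~\ref{sec:fir} compares $\FIR$ with V-optimal objectives. Section~\ref{sec:exact} determines the price over all pools, and Section~\ref{sec:sg} treats sub-Gaussian pools. The longer proofs are in the appendices.

\section{Fisher information ratio and V-optimal design}\label{sec:fir}

In this section we separate the effect of the parameter from the effect of the design. The proofs are in Appendix~\ref{app:fir}. Define
\[
M(\pi)=\sum_i\pi_ix_ix_i^\top+c\lambda I,\qquad
W=\frac1n\sum_jx_jx_j^\top,\qquad
f_V(\pi)=\langle M(\pi)^{-1},W\rangle .
\]
A \emph{V-optimal design} $\pi^\diamond$ minimizes $f_V$. We write $M_\diamond=M(\pi^\diamond)$ and $f^\diamond=f_V(\pi^\diamond)$.

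For a probability vector $p$, let $v(p)$ be the vector with entries $p_y(1-p_y)$. For a nonnegative vector $v\in\RR^c$, put
\[
R(v)=\sum_{y}\sqrt{v_y},\qquad G(v)=\max_{q\in\cP}\sum_y\frac{v_y}{q_y}.
\]
The minimum of $\sum_yv_y/q_y$ over all probability vectors $q$ is $R(v)^2$, attained at $q=\sqrt v/R(v)$. So $R^2$ and $G$ measure the error that results from the most and the least informative labels.

\begin{proposition}\label{prop:sandwich}
Let $\Theta$ be admissible, and put $R_j=R(v(p_j))$ and $G_j=G(v(p_j))$. For every design $\pi$,
\[
\frac1n\sum_jR_j^2\,\|x_j\|^2_{M(\pi)^{-1}}\;\le\;\FIR(\pi,\Theta)\;\le\;\frac1n\sum_jG_j\,\|x_j\|^2_{M(\pi)^{-1}} .
\]
\end{proposition}

\begin{remark}
As $B\to0$, both $R_j^2$ and $G_j$ tend to $c-1$. Note also that a ridge parameter $\lambda$ in the classifier corresponds to $c\lambda$ in the design problem.
\end{remark}

The oracle can adapt its design to the weights $R_j^2$. The next lemma limits what it gains by doing so.

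\begin{lemma}\label{lem:dual}
Let $U\succ0$. Let $M_U$ minimize $\langle M^{-1},U\rangle$ over the matrices $M=M(\pi)$, with minimum $f_U$. Suppose that $a_j,b_j\ge0$ and $\frac1n\sum_jb_jx_jx_j^\top\preceq\alpha U$ for some $\alpha>0$. Then for every design $\pi$,
\[
\Big(\frac1n\sum_j\sqrt{a_jb_j}\,\|x_j\|^2_{M_U^{-1}}\Big)^2\le\alpha f_U\cdot\frac1n\sum_ja_j\|x_j\|^2_{M(\pi)^{-1}} .
\]
\end{lemma}

\section{The exact price of one-shot selection}\label{sec:exact}

The proofs omitted from this section are in Appendix~\ref{app:exact}. Define
\begin{equation}\label{eq:gamma}
\Gamma_c(B)=\sup\frac{\E\,G(v(p))}{\big(\E\,R(v(p))\big)^2},
\end{equation}
where the supremum runs over finitely supported distributions of $p\in\cP$. This number does not depend on $n$, $d$ or $\lambda$.

\begin{proposition}\label{prop:gamma}
For all $B>0$ and $c\ge2$,
\[
\Gamma_2(B)=\cosh(B/2)\cosh^4(B/4),\qquad \tfrac1{360}\,e^{3B/2}\le\Gamma_c(B)\le2\,e^{3B/2}.
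\]
\end{proposition}

\subsection{Performance guarantee}

\begin{theorem}\label{thm:upper}
Let $\epsilon\ge0$. On every pool, every design $\pi$ with $M(\pi)\succeq M_\diamond/(1+\epsilon)$ satisfies
\[
\Price(\pi)\le(1+\epsilon)\,\Gamma_c(B).
\]
\end{theorem}

\begin{proof}
Fix an admissible $\Theta$. Draw an index $j$ with probability $\|x_j\|^2_{M_\diamond^{-1}}/(nf^\diamond)$. The upper bound of Proposition~\ref{prop:sandwich} gives $\FIR(\pi,\Theta)\le(1+\epsilon)f^\diamond\,\E G_j$. Next apply Lemma~\ref{lem:dual} to the oracle design, with $U=W$, $a_j=R_j^2$ and $b_j=\alpha=1$. Together with the lower bound of Proposition~\ref{prop:sandwich}, this gives $\FIR^*(\Theta)\ge f^\diamond(\E R_j)^2$. Divide the two inequalities.
\end{proof}

Regret-Min delivers the hypothesis of Theorem~\ref{thm:upper}. We use the following result of \cite{design}, which is also proved in \cite[Appendix D.4]{cb}. Given a design $\pi$, a number $\epsilon\in(0,1)$ and a budget $k\ge32d/\epsilon^2$, the rounding stage with the $\ell_{1/2}$-regularizer returns a multiset $S$ of $k$ indices with
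\begin{equation}\label{eq:round}
\frac1k\sum_{i\in S}x_ix_i^\top\succeq\frac1{1+\epsilon}\sum_i\pi_ix_ix_i^\top .
\end{equation}
If the right side is singular, one works in its range. Adding the ridge term preserves the inequality. So the $k$ points obtained from $\pi^\diamond$, viewed as a design, have price at most $(1+\epsilon)\Gamma_c(B)$.

\subsection{A matching lower bound}
We state the lower bounds for $\lambda=0$. Remark~\ref{rem:ridge} removes this restriction.

\begin{definition}
A pool is \emph{$\Gamma$-hard} if there is a finite set $\cT$ in the interior of the admissible set such that
\begin{equation}\label{eq:hard}
\frac1{|\cT|}\sum_{\Theta\in\cT}\FIR(\pi,\Theta)\;\ge\;\Gamma\,\max_{\Theta\in\cT}\FIR^*(\Theta)\qquad\text{for every design }\pi .
\end{equation}
\end{definition}

On such a pool every design has price at least $\Gamma$. Since \eqref{eq:hard} can be averaged over $\pi$, choosing the design at random does not help.

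\begin{theorem}\label{thm:lower}
For all $c\ge2$, $B>0$ and $\Gamma<\Gamma_c(B)$, there is a $\Gamma$-hard pool. Consequently,
\[
\sup_{\text{pools}}\ \inf_\pi\Price(\pi)=\sup_{\text{pools}}\Price(\pi^\diamond)=\Gamma_c(B).
\]
\end{theorem}

For example, suppose that $c=2$ and all label probabilities lie in $[0.01,0.99]$. Then the worst-case price is about $46$, whereas the spectral comparison gives about $638$.

The lower bound is not specific to maximum likelihood. Write $\mathcal E_\Theta(\widehat\Theta)=\frac1n\sum_j\mathrm{KL}\big(p_j\,\|\,\sm(\widehat\Theta x_j)\big)$ for the excess risk on the pool.

\begin{corollary}\label{cor:risk}
Consider a $\Gamma$-hard pool. For each $k$, select $k$ points without seeing labels, possibly at random and with repetitions. Observe an independent label for each selection, and let $\widehat\Theta_k$ be any estimator. Then
\[
\liminf_{k\to\infty}\ \sup_{\Theta\text{ admissible}}\ \frac{\E\,\mathcal E_\Theta(\widehat\Theta_k)}{\FIR^*(\Theta)/(2k)}\;\ge\;\Gamma .
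\]
\end{corollary}

\begin{remark}\label{rem:ridge}
Multiplying the pool by $t$ and dividing $\Theta$ by $t$ has the same effect on \eqref{eq:fir} as replacing $\lambda$ by $\lambda/t^2$. Fix $\gamma>0$. For large $t$, all $\Theta\in\cT$ and all $\pi$, we have $H(\pi)+\lambda t^{-2}I\preceq(1+\gamma)H\big(\frac{\pi+\gamma\mu}{1+\gamma}\big)$ on $\one^\perp\otimes\RR^d$, which is the range of $H(\mu)$. A ridge term can only decrease $\FIR^*$. So for any fixed $\lambda$, a rescaled pool satisfies \eqref{eq:hard} with $\Gamma/(1+\gamma)$ in place of $\Gamma$.
\end{remark}

\section{One-shot selection on sub-Gaussian pools}\label{sec:sg}

We call a pool \emph{$\sigma$-sub-Gaussian} if
\begin{equation}\label{eq:sg}
\frac1n\sum_j\exp\Big(\frac{(z^\top x_j)^2}{\sigma^2\,z^\top Wz}\Big)\le2\qquad\text{for all }z\ne0 .
\end{equation}
This condition is invariant under invertible linear maps, and Jensen's inequality gives $\sigma\ge1$. Theorem~\ref{thm:lower} places no bound on $\sigma$. We now ask what happens when $\sigma$ is a constant. The proofs are in Appendix~\ref{app:sg}.

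\subsection{V-optimal design does not benefit}

\begin{proposition}\label{prop:example}
Let $c=2$, $\lambda=0$, $\epsilon\in(0,1)$ and $e^B\ge8/\epsilon^2$. There is a $2$-sub-Gaussian pool in $\RR^2$ on which
\begin{enumerate}
\item[(a)] $\Price(\pi^\diamond)\ge e^{3B/2}/(100B^2)$;
\item[(b)] some design with $f_V(\pi)\le(1+\epsilon)f^\diamond$ has $\Price(\pi)\ge\epsilon\,e^{2B}/(200B^2)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The rounding theorems of \cite{cb} are stated as $(1+\epsilon)$-approximations of the objective value. By part (b), that property alone cannot give an exponent below $2$. The exponent $3/2$ comes from the stronger spectral property \eqref{eq:round}.
\end{remark}

\subsection{Algorithm and complexity}
The points that contribute little to $f_V$ may carry most of the Fisher information. Algorithm~\ref{alg} therefore spends half of the budget on a second design that serves these points. Compared with Regret-Min, it solves one more relaxed problem of the same size. It uses $B$ but not $\sigma$.

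\begin{algorithm}[ht]
\caption{Two-level V-optimal design}\label{alg}
\textbf{Input:} pool $x_1,\dots,x_n$, logit bound $B$, number of classes $c\le e^{B/2}$, budget $k$, ridge $\lambda$\\
\textbf{Output:} multiset $S$ of $k$ indices
\begin{algorithmic}[1]
\STATE $\kappa\gets4e^B/c^2$, \ $\ell\gets\log(2\kappa)$, \ $\tau\gets(\ell^2/\kappa)^{1/3}$
\STATE $\pi^\diamond\gets$ minimizer of $\langle M(\pi)^{-1},W\rangle$
\STATE $\mathcal I\gets\{j:\|x_j\|^2_{M_\diamond^{-1}}\ge\tau f^\diamond\}$
\STATE $\pi'\gets$ minimizer of $\langle M(\pi)^{-1},W'\rangle$, where $W'=\frac1n\sum_{j\notin\mathcal I}x_jx_j^\top+\tau W$
\STATE $S\gets$ Regret-Min rounding of $(\pi^\diamond+\pi')/2$
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantee}

\begin{theorem}\label{thm:sg-upper}
Let $c\le e^{B/2}$, $\epsilon\in(0,1)$ and $k\ge32d/\epsilon^2$. On every $\sigma$-sub-Gaussian pool, the output of Algorithm~\ref{alg} has price at most
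\[
16(1+\epsilon)\,\sigma^2\,(cB)^{1/3}\,e^{4B/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:sg-lower}
For all $c\ge2$ and $B>0$, there is a $3$-sub-Gaussian pool that is $\Gamma$-hard with
\[
\Gamma=\tfrac1{1500}\,\min\{c,e^{B/2}\}^{1/3}\,e^{4B/3}.
\]
\end{theorem}

For $c\le e^{B/2}$ and $\sigma=3$, the two theorems match to within a factor $\mathcal O(B^{1/3})$. For $c\ge e^{B/2}$ the lower bound has order $e^{3B/2}$, which matches Theorem~\ref{thm:upper}. With that many classes, sub-Gaussianity gains only a constant factor.

\section{Conclusions}
We determined how far the replacement of $\FIR$ by the V-optimal objective can be improved. Over all pools, the guarantee improves to $\Gamma_c(B)\asymp e^{3B/2}$, and V-optimal design is exactly minimax among label-free rules. Over sub-Gaussian pools with a fixed number of classes, a second convex program lowers the exponent to $4/3$, and no rule lowers it further.

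We have not closed the factor $B^{1/3}$ between Theorems~\ref{thm:sg-upper} and~\ref{thm:sg-lower}. Our hard pools are also very large, with dimension exponential in $B$, and Corollary~\ref{cor:risk} is asymptotic in $k$. The lower bounds limit what a general guarantee can say. They do not predict the loss on a particular dataset.

\appendix

\section{Supporting lemmas}

The first lemma holds for arbitrary weights $\pi_i\ge0$ and arbitrary positive probability vectors $p_i$ in the definition of $H(\pi)$. The $p_i$ need not come from a parameter.

\begin{lemma}\label{lem:point}
Let $x\in\RR^d$, let $p$ be a probability vector, and put $v=v(p)$ and $Q=\langle(H(\pi)+\lambda I)^{-1},J(p)\otimes xx^\top\rangle$.
\begin{enumerate}
\item[(a)] With $M_y=\sum_i\pi_ip_{iy}x_ix_i^\top+\lambda I$, we have $Q\ge\sum_yv_y\|x\|^2_{M_y^{-1}}$.
\item[(b)] If $x=\sum_{i:\pi_i>0}a_ix_i$, then $\displaystyle Q\le\sum_{i:\pi_i>0}\frac{a_i^2}{\pi_i}\sum_y\frac{v_y}{p_{iy}}$.
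\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $J(p_i)\preceq\diag(p_i)$, the matrix $H(\pi)+\lambda I$ is at most the block diagonal matrix with blocks $M_y$. The diagonal blocks of $J(p)\otimes xx^\top$ are $v_yxx^\top$.

(b) Let $w\perp\one$, $z\in\RR^c$ and $\bar z=p_i^\top z$. By Cauchy--Schwarz,
\[
(w^\top z)^2=\Big(\sum_yw_y(z_y-\bar z)\Big)^2\le z^\top J(p_i)z\cdot\sum_y\frac{w_y^2}{p_{iy}} .
\]
Hence, for every $Z\in\RR^{c\times d}$,
\[
2w^\top Zx=\sum_i2a_i\,w^\top Zx_i\le\sum_i\pi_i(Zx_i)^\top J(p_i)(Zx_i)+\sum_i\frac{a_i^2}{\pi_i}\sum_y\frac{w_y^2}{p_{iy}} .
\]
The first sum on the right is the quadratic form of $H(\pi)$ at $Z$. By \eqref{eq:var}, the second sum bounds $\|w\otimes x\|^2_{H(\pi)^{-1}}$. Now take $w=e_Y-p$ with $Y\sim p$, and use $\E ww^\top=J(p)$ and $\E w_y^2=v_y$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $p\in\cP$, $v=v(p)$ and $T=\sum_yv_y\le1$. Then $\min_yp_y\ge1/(cK)$, $\max_yv_y\le K\min_yv_y$, and
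\[
G(v)\le cKT,\qquad T\le\frac mc\,R(v)^2,\qquad R(v)^2\ge\frac{cm}{4K}.
\]
\end{lemma}

\begin{proof}
The bound on $\min_yp_y$ follows from $\max_yp_y\ge1/c$. Applied to $q\in\cP$, it gives the bound on $G$. If $p_y\ge p_{y'}$, then $v_y-v_{y'}=(p_y-p_{y'})(1-p_y-p_{y'})\ge0$ and $v_y/v_{y'}\le p_y/p_{y'}\le K$.

Write $R=R(v)$. Clearly $T\le R^2$. Also $T\le R\sqrt{v_{\max}}$ and $R\ge c\sqrt{v_{\max}/K}$, so $T\le\sqrt KR^2/c$.

If $p_{\max}\ge1/2$, then $1/(2K)\le p_{\min}\le1/2$. So $v_{\min}\ge1/(4K)$ and $R^2\ge c^2/(4K)$. Otherwise $T\ge1-p_{\max}\ge1/2$, and $R^2\ge c/(2m)\ge cm/(2K)$.
\end{proof}

\begin{lemma}\label{lem:extreme}
\begin{enumerate}
\item[(a)] Let $c\le\sqrt K$. Define members of $\cP$ by
\[
p^+\propto(K,c^2,1,\dots,1),\quad p^-\propto(c^2,K,1,\dots,1),\quad p^\circ\propto\sqrt{p^+p^-}\propto(c\sqrt K,c\sqrt K,1,\dots,1).
\]
Then $G(v(p^\circ))\ge cK/10$ and $R(v(p^\circ))\le2$. Every convex combination $v$ of $v(p^+)$ and $v(p^-)$ has $R(v)\le4c/\sqrt K$.
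\item[(b)] Let $c>\sqrt K$. Then some $p^\star\in\cP$ has $G(v(p^\star))\ge K^{3/2}R(v(p^\star))^2/120$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a set $Y$ of at most $c/2$ classes, let $q\in\cP$ be proportional to $1$ on $Y$ and to $K$ elsewhere. This shows that
\begin{equation}\label{eq:Glower}
G(v)\ge\frac{cK}2\sum_{y\in Y}v_y .
\end{equation}

(a) Here $K\ge4$, so $p^\circ_1\in[2/5,1/2]$ and $v_1(p^\circ)\ge1/5$. Apply \eqref{eq:Glower} with $Y=\{1\}$. Next, $R(v(p^\circ))\le1+c/(2c\sqrt K)^{1/2}\le2$. The first two entries of $v(p^\pm)$ are at most $2c^2/K$, and the others are at most $1/K$. So $R(v)\le(2\sqrt2+1)c/\sqrt K$.

(b) If $K<16$, any $p^\star\in\cP$ will do, because $\sqrt v/R(v)\in\cP$ gives $G\ge R^2$. Let $K\ge16$ and $g=1+\lceil c/\sqrt K\rceil$. Then $g\ge2$, $g-1\le c/2$ and $c/\sqrt K\le g\le3c/\sqrt K$. Let $p^\star$ be proportional to $K$ on $g$ classes and to $1$ elsewhere. The normalizing sum lies in $[gK,5gK/4]$, so these $g$ classes have $v_y\ge2/(5g)$. Taking $g-1$ of them in \eqref{eq:Glower} gives $G\ge cK/10$. Also $R\le\sqrt g+c/\sqrt{gK}\le2\sqrt g$. Hence $G/R^2\ge cK/(40g)\ge K^{3/2}/120$.
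\end{proof}

\section{Proofs of Section~\ref{sec:fir}}\label{app:fir}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
The ratio $\FIR(\pi,\Theta)$ is the average over $j$ of the quantity $Q$ in Lemma~\ref{lem:point}, with $x=x_j$ and $p=p_j$. Write $M=M(\pi)$, and note that $\sum_yM_y=M$. By Lemma~\ref{lem:point}(a) and \eqref{eq:var}, every $z\in\RR^d$ satisfies
\[
Q\ge\sum_y\big(2\sqrt{v_y}\,z^\top x-z^\top M_yz\big)=2R_j\,z^\top x-z^\top Mz .
\]
The supremum over $z$ is $R_j^2\|x\|^2_{M^{-1}}$.

For the upper bound, first let $\lambda=0$. We may assume that $x$ lies in the range of $M$. Put $a_i=\pi_ix_i^\top M^+x$, where $M^+$ is the pseudoinverse. Then $\sum_ia_ix_i=x$ and $\sum_ia_i^2/\pi_i=\|x\|^2_{M^{-1}}$. Lemma~\ref{lem:point}(b) gives $Q\le G_j\|x\|^2_{M^{-1}}$.

If $\lambda>0$, replace the ridge terms by extra points $e_1,\dots,e_d$, each with weight $c\lambda$ and the uniform label distribution. They contribute $c\lambda I$ to $M$, and $\lambda(I-\one\one^\top/c)\otimes I\preceq\lambda I$ to $H$. So the same argument applies.
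\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Since $f_U$ is finite, $M_U\succ0$. Let $M=M(\pi)$. Differentiating the objective along the segment from $M_U$ to $M$ gives $\langle M,M_U^{-1}UM_U^{-1}\rangle\le f_U$. With $z_j=M_U^{-1}x_j$, it follows that $\frac1n\sum_jb_jz_j^\top Mz_j\le\alpha f_U$. We may assume that the right side of the lemma is finite. Then, whenever $a_j>0$,
\[
\|x_j\|^2_{M_U^{-1}}=x_j^\top z_j\le\|x_j\|_{M^{-1}}\,(z_j^\top Mz_j)^{1/2}.
\]
Multiply by $\sqrt{a_jb_j}$, average over $j$, and apply Cauchy--Schwarz.
\end{proof}

\section{Proofs of Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:gamma}}
Let $c=2$ and $a=1/\cosh(B/2)$. As $p$ ranges over $\cP$, the value $R=2\sqrt{p_1p_2}$ ranges over $[a,1]$, and $G=\max_qp_1p_2/(q_1q_2)=R^2/a^2$. From $(R-a)(1-R)\ge0$ we get Kantorovich's inequality
\[
\E R^2\le(1+a)\E R-a\le\frac{(1+a)^2}{4a}(\E R)^2 .
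\]
Equality holds when $R\in\{a,1\}$ and $\E R=2a/(1+a)$. Hence $\Gamma_2(B)=(1+a)^2/(4a^3)$, which equals $\cosh(B/2)\cosh^4(B/4)$.

For general $c$, Lemma~\ref{lem:scalar} gives $G\le cK\sqrt T\le K\sqrt{cm}\,R$ and $R\ge\sqrt{cm/(4K)}$. So $\Gamma_c(B)\le2K^{3/2}$.

If $c>\sqrt K$, the lower bound follows from Lemma~\ref{lem:extreme}(b). Otherwise put mass $w=c/\sqrt K$ on $p^\circ$ and the rest on $p^+$. Then $\E G\ge wcK/10$ and $\E R\le6w$, so the ratio is at least $K^{3/2}/360$.\qed

\subsection{Construction of hard pools}
Both lower bounds come from one construction. Its input is the following object.

\begin{definition}
Let $L\ge1$. A \emph{seed} consists of matrices $\Theta_s\in\RR^{c\times d_0}$, $s\in\ZZ_L$, and a random pair $(A,u)$ with $A\subseteq\ZZ_L$ and $u\in\RR^{d_0}$. The pair takes finitely many values, with rational probabilities. We require that $\sm(\Theta_su)\in\cP$ always, and that there are nonzero vectors $v^l$, $l\in\ZZ_L$, with
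\begin{equation}\label{eq:seed}
\E\big[\one\{l\in A\}\,v(\sm(\Theta_su))\big]=v^{\,l-s}\qquad\text{for all }l,s\in\ZZ_L .
\end{equation}
The \emph{value} of the seed is $\bar G/\bar R^2$, where $\bar G=\frac1L\sum_lG(v^l)$ and $\bar R=\frac1L\sum_lR(v^l)$.
\end{definition}

For an integer $r$, let $\xi\in\RR^{\ZZ_L\times[r]}$ have independent uniform signs as entries. Let $\xi_A$ be $\xi$ with the entries $(l,b)$, $l\notin A$, set to zero. Let $\zeta\in\RR^{\ZZ_L\times[N]}$ be another vector of uniform signs. We take $\xi$, $\zeta$ and $(A,u)$ independent.

\begin{lemma}\label{lem:construct}
If $\Gamma$ is less than the value of a seed, there is a $\Gamma$-hard pool. More precisely, there are integers $r,N$, numbers $\eta,\delta>0$ and a sequence of $\Gamma$-hard pools on a common finite support, whose empirical distributions converge to the law of
\begin{equation}\label{eq:test}
x=(\eta\,\xi_A,\;u,\;\delta\,\zeta).
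\end{equation}
\end{lemma}

\paragraph{Proof sketch.}
Almost all of the pool consists of the points \eqref{eq:test}. They are too short in the first block to be worth labeling. Each coordinate of that block can be measured at $N$ longer points, which carry different tags in the third block. The parameter gives one unknown tag the most informative labels, and gives the other tags the least informative ones. An unknown shift $s$ also hides which coordinates deserve most of the budget. The tags add parameters that the oracle must estimate too. But each tag is shared by $r$ coordinates, so this cost becomes negligible as $r$ grows.

\begin{proof}[Full proof]
\textbf{Step 1: the points and their labels.} Fix $\gamma\in(0,1)$. Put $N=\lceil cK/\gamma\rceil$ and $\eta^2=\gamma/(cKLr)$. We choose $r$ and $\delta\in(0,1]$ later. Let $e_{lb}$ and $e'_{li}$ be the standard bases of the first and third blocks. There are three kinds of points:
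\begin{itemize}
\item \emph{targets}, the possible values of \eqref{eq:test};
\item \emph{candidates} $x_{lbi}=(e_{lb},0,e'_{li})$, for $l\in\ZZ_L$, $b\in[r]$ and $i\in[N]$;
\item \emph{helpers} $\eta_0e$, where $e$ is any of the $d_0+LN$ basis vectors of the last two blocks.
\end{itemize}

Let $q^l\in\cP$ attain $G(v^l)$, and let $\nu^l=\sqrt{v^l}/R(v^l)$. By Lemma~\ref{lem:scalar} and \eqref{eq:seed}, the entries of $v^l$ are within a factor $K$ of each other. So $\nu^l\in\cP$. For $(s,i^*)\in\ZZ_L\times[N]$, let $\Theta^{s,i^*}$ vanish on the first block and equal $\Theta_s$ on the second. On the third block, it maps $e'_{li}$ to $\log\nu^{l-s}$ if $i=i^*$, and to $\log q^{l-s}$ otherwise. Choose $\eta_0\in(0,1]$, depending only on the seed and $B$, so that all label distributions at the helpers lie in $\cP$.

In Steps 2 and 3 we use \emph{nominal} label distributions. These are the ones given by $\Theta^{s,i^*}$, except that a target receives $\sm(\Theta_su)$, without the contribution of $\delta\zeta$. Let $F(\pi;s,i^*)$ be the ratio \eqref{eq:fir} computed with the nominal distributions, and with $\mu$ replaced by the law of \eqref{eq:test}.

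\textbf{Step 2: any fixed design.} The signs $\xi$ are centered and independent of $(A,u,\zeta)$. So the matrix $\E[v_y(\sm(\Theta_su))\,xx^\top]$ has no entries between the first block and the others. By \eqref{eq:seed}, its first block is diagonal with entries $\eta^2v^{l-s}_y$. Lemma~\ref{lem:point}(a), together with the inequality $\|e\|^2_{M^{-1}}\ge1/(e^\top Me)$ for unit vectors $e$, gives
\[
F(\pi;s,i^*)\ge\eta^2\sum_{l,b}\sum_y\frac{v_y^{l-s}}{(M_y)_{lb,lb}} .
\]
Let $\pi_{lb}$ be the total mass of the candidates $x_{lb1},\dots,x_{lbN}$. The targets contribute at most $\eta^2$ to $(M_y)_{lb,lb}$, and the helpers contribute nothing. Average over a uniform $i^*$ and use $q_y^{l-s}\ge1/(cK)$:
\[
\E_{i^*}(M_y)_{lb,lb}\le\eta^2+\pi_{lb}\Big(q_y^{l-s}+\frac1N\Big)\le q_y^{l-s}\beta_{lb},\qquad\beta_{lb}:=\frac\gamma{Lr}+(1+\gamma)\pi_{lb}.
\]
Jensen's inequality now gives $\E_{i^*}F\ge\eta^2\sum_{l,b}G(v^{l-s})/\beta_{lb}$. The numbers $\beta_{lb}$ do not depend on $s$, and their sum is at most $1+2\gamma$. Averaging over a uniform $s$, we obtain
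\begin{equation}\label{eq:oneshot}
\E_{s,i^*}F(\pi;s,i^*)\ge\eta^2\bar G\sum_{l,b}\frac1{\beta_{lb}}\ge\frac{(\eta Lr)^2\,\bar G}{1+2\gamma}.
\end{equation}

\textbf{Step 3: the oracle.} Given $(s,i^*)$, let $\pi^{s,i^*}$ put mass $(1-\gamma)R(v^{l-s})/(Lr\bar R)$ on each $x_{lbi^*}$. It spreads the remaining mass $\gamma$ evenly over the helpers. A target can be written as
\[
x=\sum_{l\in A}\sum_b\eta\,\xi_{lb}\,x_{lbi^*}+x',\qquad x'=\Big(0,\;u,\;\delta\zeta-\eta\sum_{l\in A}\sum_b\xi_{lb}\,e'_{li^*}\Big).
\]
Here $x'$ is a combination of helpers, and $\E\|x'\|^2\le\E\|u\|^2+LN+1$. Apply Lemma~\ref{lem:point}(b) and take expectations. For the candidates, use \eqref{eq:seed} and $\sum_yv^l_y/\nu^l_y=R(v^l)^2$. For the helpers, use $\sum_yv_y/p_{iy}\le cK$. This gives
\begin{equation}\label{eq:oracle}
F(\pi^{s,i^*};s,i^*)\le\frac{(\eta Lr)^2\bar R^2}{1-\gamma}+\frac{cK(d_0+LN)}{\gamma\,\eta_0^2}\big(\E\|u\|^2+LN+1\big).
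\end{equation}
The last term does not depend on $r$, while $(\eta Lr)^2=\gamma Lr/(cK)\to\infty$ as $r\to\infty$. Choose $\gamma$ small and then $r$ large, so that the right side of \eqref{eq:oneshot} exceeds $\Gamma$ times the right side of \eqref{eq:oracle}. Both bounds hold for all $\delta\in(0,1]$.

\textbf{Step 4: true parameters and uniform weights.} The term $\delta\zeta$ changes a difference of two logits by at most $\delta LNB$. So the parameters $\Theta^{s,i^*}/(1+2\delta LN)$ lie in the interior of the admissible set. Let $\cT$ consist of these parameters, counted with multiplicity. As $\delta\to0$, their label distributions converge to the nominal ones. We have
\begin{equation}\label{eq:Jpairs}
J(p)=\sum_{y<y'}p_yp_{y'}(e_y-e_{y'})(e_y-e_{y'})^\top .
\end{equation}
So passing from nominal to true distributions changes $F$ by a factor $1+o(1)$, uniformly in $\pi$. Fix $\delta$ so small that the strict inequality of Step 3 persists.

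Finally, form a pool with one copy of each candidate and each helper, and with $n_0$ targets in the exact proportions of \eqref{eq:test}. Then $\FIR\ge(n_0/n)F$ for every design, and $n_0/n\to1$ as $n_0\to\infty$. The support of each $\pi^{s,i^*}$ spans the space, so its $\FIR$ converges to $F$. Hence \eqref{eq:hard} holds for all large $n_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Approximate a distribution in \eqref{eq:gamma} by one with rational weights. This gives a list $(p^l)_{l\in\ZZ_L}$ in $\cP$ whose uniform distribution has ratio greater than $\Gamma$. Let $a$ be uniform in $\ZZ_L$, and put $A=\{a\}$, $u=e_a$ and $\Theta_se_l=\log p^{l-s}$. This is a seed with $v^l=v(p^l)/L$. Both $G$ and $R^2$ are homogeneous of degree one, so its value exceeds $\Gamma$. Lemma~\ref{lem:construct} gives a $\Gamma$-hard pool, and Theorem~\ref{thm:upper} gives the matching upper bound.\qed

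\subsection{Proof of Corollary~\ref{cor:risk}}
We use the van Trees inequality~\cite{vantrees,gill}. Consider a smooth model with finitely many outcomes of positive probability and Fisher information $\mathcal J(\theta)$. Take a smooth compactly supported prior density with finite Fisher information $\mathcal J_0$. Then every estimator satisfies $\E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\E\mathcal J(\theta)+\mathcal J_0)^{-1}$.

We work in $\one^\perp\otimes\RR^d$, where $H(\mu)\succ0$. Fix $\gamma>0$ and $\Theta_0\in\cT$. Let $H_0(\cdot)$ be $H(\cdot)$ at $\Theta_0$, and let $\|\cdot\|$ be the norm defined by $H_0(\mu)$. By \eqref{eq:Jpairs}, there is $\varrho>0$ with the following property. Every parameter within distance $3\varrho$ of $\Theta_0$ is admissible, and has each $J(p_i)$ within a factor $1+\gamma$ of its value at $\Theta_0$.

Let $\mathcal N$ be the ball of radius $\varrho$ about $\Theta_0$, and let $\Pi$ be the projection onto it. The function $\mathcal E_\Theta$ is convex and has minimum zero at $\Theta$. Its Hessian at any parameter is $H(\mu)$ at that parameter. So for $\Theta\in\mathcal N$,
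\[
2(1+\gamma)\,\mathcal E_\Theta(\widehat\Theta)\ge\min\{\|\widehat\Theta-\Theta\|,2\varrho\}^2\ge\|\Pi\widehat\Theta-\Theta\|^2 .
\]
Take a prior on $\mathcal N$ as above. Choose $k_0$ such that $\mathcal J_0\preceq k_0H_0(\mu)$ for all $\Theta_0\in\cT$. Condition on the selected points, and let $\pi$ be their empirical distribution. Put $\tilde\pi=(k\pi+k_0\mu)/(k+k_0)$. Then $\E\mathcal J+\mathcal J_0\preceq(1+\gamma)(k+k_0)H_0(\tilde\pi)$. The van Trees inequality for $\Pi\widehat\Theta_k$ shows that the Bayes risk is at least
\[
\frac{\FIR(\tilde\pi,\Theta_0)}{2(1+\gamma)^2(k+k_0)} .
\]
Average over $\Theta_0\in\cT$ using \eqref{eq:hard}, and then over the selection. On $\mathcal N$ we have $\FIR^*(\Theta)\le(1+\gamma)^2\FIR^*(\Theta_0)$. So the supremum in the corollary is at least $\Gamma k/((1+\gamma)^4(k+k_0))$. Let $k\to\infty$ and then $\gamma\to0$.\qed

\section{Proofs of Section~\ref{sec:sg}}\label{app:sg}

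We use the following observation twice. Suppose that pools on a common finite support converge to a law with nonsingular second moment, and that this law satisfies \eqref{eq:sg} strictly. By compactness of the unit sphere, the pools eventually satisfy \eqref{eq:sg} too.

\subsection{Proof of Proposition~\ref{prop:example}}
Let $\eta=K^{-1/2}$. The pool has $n_0$ copies each of $e_1$ and $\eta e_2$, and one copy each of $e_2$, $e_1/B$ and $e_2/B$. We compute in the limit $n_0\to\infty$. The slack in the constants makes the conclusions valid for large $n_0$. In the limit $(z^\top x)^2\le2z^\top Wz$ almost surely, so \eqref{eq:sg} holds strictly with $\sigma=2$.

Let $\pi^t$ put mass $1-t$ on $e_1$ and mass $t$ on $e_2$. Then
\[
f_V(\pi^t)=\frac12\Big(\frac1{1-t}+\frac{\eta^2}t\Big).
\]
These two points are the longest on their axes. So the V-optimal design is $\pi^t$ with $t=\eta/(1+\eta)$, and $f^\diamond>1/2$.

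Take the admissible parameter whose logit difference at $x$ is $B(e_1+e_2)^\top x$. For $c=2$, the ratio \eqref{eq:fir} can be computed with the scalar weight $p_1p_2$ in place of $J(p)$. This weight is at most $1/K$ at $e_1$ and $e_2$. At the other points the logit difference lies in $[0,1]$, so the weight lies in $[1/6,1/4]$. The second coordinate alone gives $\FIR(\pi^t,\Theta)\ge\eta^2K/(12t)=1/(12t)$. The uniform design on $\{e_1/B,e_2/B\}$ gives
\[
\FIR^*(\Theta)\le12B^2\cdot\frac12\Big(\frac1K+\frac{\eta^2}4\Big)\le\frac{8B^2}K .
\]
Hence $\Price(\pi^t)\ge K/(96B^2t)$, and (a) follows. For (b), take $t=2/(\epsilon K)\le\epsilon/4$. Then $f_V(\pi^t)\le\frac12(1+2t+\epsilon/2)<(1+\epsilon)f^\diamond$.\qed

\subsection{Proof of Theorem~\ref{thm:sg-upper}}
\paragraph{Proof sketch.}
Up to a factor $cK$, the ratio $\FIR$ is a V-optimal objective with unknown weights in $[1/\kappa,1]$. For the points in $\mathcal I$, sub-Gaussianity limits how much the weights can concentrate the covariance, so $\pi^\diamond$ serves them well. The other points have a small total objective, and $\pi'$ serves them. The threshold $\tau$ balances the two losses.

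\begin{proof}[Full proof]
\textbf{Step 1: scalar weights.} Fix an admissible $\Theta$, and put $t_j=\min\{1,R_j^2\}$. Here $m=c$, so Lemma~\ref{lem:scalar} gives $1/\kappa\le t_j\le1$ and $G_j\le cKt_j$. Let $\psi=\min_\pi\frac1n\sum_jt_j\|x_j\|^2_{M(\pi)^{-1}}$. By Proposition~\ref{prop:sandwich},
\begin{equation}\label{eq:psi}
f^\diamond/\kappa\le\psi\le\FIR^*(\Theta).
\end{equation}
Let $\pi_S$ be the empirical distribution of $S$. By \eqref{eq:round}, $2(1+\epsilon)M(\pi_S)\succeq M_\diamond+M(\pi')$. So Proposition~\ref{prop:sandwich} also gives
\begin{equation}\label{eq:split}
\FIR(\pi_S,\Theta)\le2(1+\epsilon)\,cK\,(\phi+\phi'),
\end{equation}
where
\[
\phi=\frac1n\sum_{j\in\mathcal I}t_j\|x_j\|^2_{M_\diamond^{-1}},\qquad
\phi'=\frac1n\sum_{j\notin\mathcal I}t_j\|x_j\|^2_{M(\pi')^{-1}} .
\]

\textbf{Step 2: the points in $\mathcal I$.} Assume that $\mathcal I\neq\emptyset$, since otherwise $\phi=0$. Let $\bar t=\frac1n\sum_{j\in\mathcal I}t_j$. The definition of $\mathcal I$ gives $\bar tf^\diamond\le\phi/\tau$. Under the probability weights $t_j/(n\bar t)$ on $\mathcal I$, the exponential in \eqref{eq:sg} has mean at most $2/\bar t$. By Jensen's inequality,
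\[
\frac1n\sum_{j\in\mathcal I}t_jx_jx_j^\top\preceq\sigma^2\,\bar t\log(2/\bar t)\,W\preceq\sigma^2(\bar t\ell+1/\kappa)\,W .
\]
The second step uses $\bar t\log(1/(\kappa\bar t))\le1/\kappa$. Apply Lemma~\ref{lem:dual} to the design that attains $\psi$, with $U=W$ and $a_j=b_j=t_j\one\{j\in\mathcal I\}$. With \eqref{eq:psi}, this gives
\[
\phi^2\le\sigma^2(\bar t\ell+1/\kappa)f^\diamond\psi\le\sigma^2\psi\,(\ell\phi/\tau+\psi).
\]
Hence $\phi\le(\sigma^2\ell/\tau+\sigma)\psi$.

\textbf{Step 3: the other points.} We have $f_{W'}\le\langle M_\diamond^{-1},W'\rangle\le2\tau f^\diamond\le2\tau\kappa\psi$. Apply Lemma~\ref{lem:dual} with $U=W'$, $a_j=b_j=t_j\one\{j\notin\mathcal I\}$ and $\alpha=1$. This gives $\phi'^2\le f_{W'}\psi$, so $\phi'\le\sqrt{2\tau\kappa}\,\psi$.

\textbf{Step 4: conclusion.} The choice of $\tau$ gives $\ell/\tau=\sqrt{\tau\kappa}=(\kappa\ell)^{1/3}\ge1$. So $\phi+\phi'\le4\sigma^2(\kappa\ell)^{1/3}\psi$. Since $4\le\kappa\le K$, we have $\ell\le2B$ and $(\kappa\ell)^{1/3}\le2(BK/c^2)^{1/3}$. Substitute into \eqref{eq:split} and use \eqref{eq:psi}.
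\end{proof}

\subsection{Proof of Theorem~\ref{thm:sg-lower}}
\textbf{Step 1: the seed.} If $c>\sqrt K$, take $L=1$, $A=\ZZ_1$ and $u=1\in\RR$, with the single matrix $\log p^\star$. By Lemma~\ref{lem:extreme}(b), this seed has value at least $K^{3/2}/120=m^{1/3}K^{4/3}/120$.

If $c\le\sqrt K$, let $L=\lfloor(K/c^2)^{1/3}\rfloor$. Put $u=(1,\omega)$ with $\omega\in\RR^{\ZZ_L}$, and draw $(A,\omega)$ as follows.
\begin{itemize}
\item With probability $1/2$, we have $A=\ZZ_L$, and the entries of $\omega$ are independent uniform signs.
\item For each $l$, with probability $1/(2L)$, we have $A=\{l\}$ and $\omega_l=0$. The other entries of $\omega$ are independent uniform signs.
\end{itemize}
With the vectors of Lemma~\ref{lem:extreme}(a), define the linear maps $\Theta_s$ by
\[
\Theta_s(1,\omega)=\frac{1+\omega_s}2\log p^++\frac{1-\omega_s}2\log p^- .
\]
The label distribution is $p^+$, $p^-$ or $p^\circ$ when $\omega_s$ is $1$, $-1$ or $0$, respectively. Put $\tilde v=(v(p^+)+v(p^-))/2$. Then \eqref{eq:seed} holds with
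\[
v^0=\frac12\tilde v+\frac1{2L}v(p^\circ),\qquad v^l=\Big(\frac12+\frac1{2L}\Big)\tilde v\quad(l\ne0).
\]
The functions $G$ and $R$ are monotone, $R$ is subadditive, and $c/\sqrt K\le L^{-3/2}$. So Lemma~\ref{lem:extreme}(a) gives
\[
\bar G\ge\frac{cK}{20L^2},\qquad\bar R\le\frac{4c}{\sqrt K}+\frac2{L\sqrt{2L}}\le6L^{-3/2}.
\]
Since $L\ge\frac12(K/c^2)^{1/3}$, the value of the seed is at least $cKL/720\ge c^{1/3}K^{4/3}/1440$.

In both cases, Lemma~\ref{lem:construct} gives $\Gamma$-hard pools with $\Gamma=m^{1/3}K^{4/3}/1500$.

\textbf{Step 2: sub-Gaussianity.} By linear invariance, it suffices to check the law of $x=(\xi_A,u,\zeta)$. For both seeds, its second moment matrix is diagonal with entries at least $1/2$. Let $z$ be a unit vector, and condition on which entries of $x$ vanish. One of the remaining entries equals $1$, and the others are independent uniform signs. By symmetry, $(z^\top x)^2$ has the law of $X^2$, where $X$ is a weighted sum of independent signs with variance at most $1$. With an independent standard Gaussian $Z$,
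\[
\E e^{3X^2/8}=\E e^{\sqrt{3/4}\,ZX}\le\E e^{3Z^2/8}=2 .
\]
Thus \eqref{eq:sg} holds for the limiting law with $\sigma^2=16/3$, and so it holds strictly with $\sigma=3$. Hence the pools are eventually $3$-sub-Gaussian.\qed

\begin{thebibliography}{99}
\bibitem{design} Z.~Allen-Zhu, Y.~Li, A.~Singh, and Y.~Wang, \emph{Near-optimal design of experiments via regret minimization}, in Proceedings of ICML, 2017, pp.~126--135.
\bibitem{ckns} K.~Chaudhuri, S.~Kakade, P.~Netrapalli, and S.~Sanghavi, \emph{Convergence rates of active learning for maximum likelihood estimation}, in Advances in Neural Information Processing Systems, 2015; arXiv:1506.02348.
\bibitem{firal} Y.~Chen and G.~Biros, \emph{FIRAL: An active learning algorithm for multinomial logistic regression}, in Advances in Neural Information Processing Systems, 2023; arXiv:2409.07379.
\bibitem{cb} Y.~Chen and G.~Biros, \emph{Extensions of the regret-minimization algorithm for optimal design}, arXiv:2503.19874, 2025.
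\bibitem{dette} H.~Dette, \emph{Designing experiments with respect to `standardized' optimality criteria}, J. Roy. Statist. Soc. Ser. B, 59 (1997), pp.~97--110.
\bibitem{dong} S.~Dong, T.~Ma, and B.~Van Roy, \emph{On the performance of Thompson sampling on logistic bandits}, in Proceedings of COLT, 2019.
\bibitem{gill} R.~D. Gill and B.~Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli, 1 (1995), pp.~59--79.
\bibitem{kish} L.~Kish, \emph{Optima and proxima in linear sample designs}, J. Roy. Statist. Soc. Ser. A, 139 (1976), pp.~80--95.
\bibitem{pukelsheim} F.~Pukelsheim, \emph{Optimal Design of Experiments}, SIAM, Philadelphia, 2006.
\bibitem{vantrees} H.~L. Van Trees, \emph{Detection, Estimation, and Modulation Theory, Part I}, Wiley, New York, 1968.
\bibitem{wiens} D.~P. Wiens, \emph{A note on minimax robustness of designs against correlated or heteroscedastic responses}, Biometrika (2024), doi:10.1093/biomet/asae001.
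\bibitem{ymm} J.~Yang, A.~Mandal, and D.~Majumdar, \emph{Robustness of optimal designs for $2^2$ experiments with binary response}, arXiv:1005.1982, 2010.
\end{thebibliography}

\end{document}
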